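# Noncommutative Polynomials: How Large the Matrices Must Be Before Local Convexity Forces Degree Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convexity test of Camino, Helton, Skelton and Ye rests on substituting sufficiently large matrices. One consequence is that a noncommutative polynomial of degree $d\ge3$ is convex on no open set of large matrices. This paper shows that in $g\ge2$ symmetric variables "large" means exponentially large in $d$.

Put $N=1+g+\dots+g^{\lfloor d/2\rfloor-1}$ and $\nu=\lceil N/2\rceil$. A symmetric polynomial of degree $d$ which is convex on some nonempty open set of $g$-tuples of $n\times n$ Hermitian matrices exists if and only if $n\le\nu$, except that for $g=2$, $d\ge6$ the condition is $n\le\nu-1$. For real symmetric matrices such a polynomial exists for every $n\le\nu$ and for no $n>\nu+3\log_2N$. In two real variables it exists exactly for $n\le2^{\lfloor d/2\rfloor-1}$. For each $g$ and $d$, one explicit polynomial serves at all of these sizes.

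**Mathematics Subject Classification.** Primary 47A63; Secondary 15A22, 14P10.

**Keywords.** Noncommutative polynomials, Matrix convexity, Transitive spaces of matrices.

## 1. Introduction

The procedure of [CHSY03] decides matrix convexity by writing a Hessian as $V^TMV$ and examining the coefficient matrix $M$. Its main theorem says, under an openness and an independence hypothesis, that positivity of the Hessian at all sufficiently large sizes forces positivity of $M$. No value for the size is given. Since an optimization problem is solved at one particular size, it is natural to ask how long a function can remain convex on an open set after the procedure has rejected it everywhere. We study this question for polynomials in symmetric variables.

### 1.1. The Idea: Convexity vs Transitivity

Let $k=\lfloor d/2\rfloor-1$. Call a tuple of matrices *$k$-transitive* if its words of length at most $k$, applied to any nonzero vector, span the whole space. The argument has three steps.

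1. Near a $k$-transitive tuple, the short entries of the border vector $V$ control the long ones. This yields convex polynomials of degree $d$.
2. Near an irreducible tuple which is not $k$-transitive, no polynomial of degree $d\ge3$ is convex.
3. It remains to find the sizes at which $k$-transitive tuples exist. A dimension count gives existence, and the geometry of projective spaces and plane curves gives the obstructions.

The outcome is Theorem 4.2. It is exact for Hermitian matrices and for two real symmetric variables. For three or more real variables it leaves a logarithmic additive error, and Remark 7.4 explains the difficulty.

### 1.2. What Was Known

Helton and McCullough [HM04] used the method of [CHSY03] to prove that convex polynomials have degree at most two. Proofs of this kind use exponentially large matrices. For instance, [HHLM08, Proposition 3.1] starts from size at least $1+g+\dots+g^d$ and then takes direct sums. Size bounds for the linear dependence step of [CHSY03] are in [BK13, Vol18].

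In one variable, Hansen and Tomiyama [HT07, Propositions 1.3 and 1.4] showed that a polynomial of degree $d\geq3$ can be $n$-convex on an interval exactly when $n\le\lfloor d/2\rfloor$. We borrow their idea of making a Hankel matrix positive definite and rescaling. In several variables we know of no earlier lower bound growing faster than linearly in $d$.

Klep and Špenko [KŠ16] proved that words of length $2\lceil\log_gn\rceil$ in a generic tuple span all $n\times n$ matrices. This gives $k$-transitivity up to roughly the square root of the size we need. Counting dimensions over flags is familiar from work on tridiagonal forms [Lon88, FW96]. The first case of our Proposition 7.2 amounts to Pati's theorem [Pat01] that every complex $4\times4$ matrix is unitarily tridiagonalizable.

### 1.3. An Example

In two variables let
$$P=\sum_{1\le|w|\le10}8^{|w|^2}\,w^*w ,$$
where the sum runs over words. The degree is $20$, and the coefficient matrix of the Hessian is positive semidefinite at no point of any size. Nevertheless $P$ is strictly convex on an open set of pairs of real symmetric $n\times n$ matrices for every $n\le512$. For each $n\le511$, the Hessian is positive at a random point of a small ball about $0$, with probability tending to one as the ball shrinks. For $n\ge513$, no polynomial of degree $20$ in two variables is convex on any open set. In one variable the last size would be $10$.

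### 1.4. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\mathbb S_n$ is the real vector space of self-adjoint $n\times n$ matrices over $\mathbb F$. A word $w$ in $x_1,\dots,x_g$ has length $|w|$ and reversal $w^*$. A polynomial $p=\sum p_ww$ over $\mathbb F$ is **symmetric** if $p_{w^*}=\overline{p_w}$. Throughout, $g\ge2$, $d\ge3$, and
$$k=\lfloor d/2\rfloor-1,\qquad N_j=1+g+\dots+g^j,\qquad N=N_k,\qquad\nu=\lceil N/2\rceil .$$
Thus $d$ is $2k+2$ or $2k+3$. We put $\nu'=\nu-1$ if $g=2$ and $k\ge2$, and $\nu'=\nu$ otherwise.

### 1.5. The Layout

Part I gives the definitions and constructs the polynomials. Part II states the main theorems in Section 4, develops their ingredients in Sections 5–8, and assembles the proofs in Section 9.

# Part I. The Polynomials and Their Construction

## 2. Hessians and Transitive Tuples

For $X,H\in\mathbb S_n^g$ the Hessian of a symmetric polynomial $p$ is $\mathcal Hp(X)[H]=\frac{d^2}{dt^2}p(X+tH)|_{t=0}$. Set
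$$\mathcal C_n(p)=\{X\in\mathbb S_n^g:\ \mathcal Hp(X)[H]\succeq0\text{ for all }H\in\mathbb S_n^g\}.$$
Then $p$ is matrix convex on an open convex set precisely when that set lies in $\mathcal C_n(p)$.

**Definition 2.1 (Admissible Size).** The size $n$ is **admissible** for $g,d,\mathbb F$ if $\mathcal C_n(p)$ has nonempty interior for some symmetric $p$ of degree exactly $d$.

For $v\in\mathbb F^n$, differentiating each word gives
$$\tfrac12\,v^*\mathcal Hp(X)[H]v=\sum_{i,j,\alpha,\beta,\gamma}p_{\alpha^*x_i\beta x_j\gamma}\,\big(H_i\alpha(X)v\big)^*\beta(X)\big(H_j\gamma(X)v\big).\tag{2.1}$$
Here $\alpha,\beta,\gamma$ are words with $|\alpha|+|\beta|+|\gamma|\le d-2$.

**Remark 2.2.** Formula (2.1) is the representation of [CHSY03], with border entries $H_j\gamma(X)$. Choose $p_{x_ix_j\gamma}\ne0$ with $|\gamma|=d-2$. The diagonal block of the coefficient matrix indexed by $H_j\gamma$ is zero, while the block joining $H_i$ to $H_j\gamma$ is a nonzero scalar. So the coefficient matrix is never positive semidefinite, as observed in [HM04].

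For $j\ge0$ let
$$V_j=V_j(X,v)=\operatorname{span}_{\mathbb F}\{w(X)v:\ |w|\le j\},$$
and let $V_{-1}=0$. For $j\geq0$ we have $V_{j+1}=V_j+\sum_iX_iV_j$. Hence these spaces increase strictly until they reach a subspace invariant under $X$.

**Definition 2.3.** A tuple $X$ is **$k$-transitive** if $V_k(X,v)=\mathbb F^n$ for every $v\ne0$. It is **irreducible** if its only invariant subspaces are $0$ and $\mathbb F^n$.

A $k$-transitive tuple is irreducible. By compactness of the unit sphere, $k$-transitivity is an open condition.

## 3. A Polynomial With a Large Convexity Set

Define
$$P=\sum_{1\le|w|\le k+1}(4g)^{|w|^2}w^*w+(d-2k-2)\,x_1^d .\tag{3.1}$$
It is symmetric and has degree $d$.

**Lemma 3.1.** *The matrix $G=(P_{\sigma^*\tau})$, indexed by words with $1\le|\sigma|,|\tau|\le k+1$, is positive definite.*

*Proof.* Partition $G$ by word length. The $(a,a)$ block is $(4g)^{a^2}I$, and blocks whose two lengths have different parity vanish. In the $(a,a+2j)$ block, the $(\sigma,\tau)$ entry is $(4g)^{(a+j)^2}$ if $\tau=u^*u\sigma$ with $|u|=j$, and is zero otherwise. Each row has $g^j$ nonzero entries and each column has at most one.

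Rescale $G$ by a diagonal congruence so that its diagonal blocks become identities. The $(a,a+2j)$ block then has norm $g^{j/2}(4g)^{-j^2}\le4^{-j}$. So the off-diagonal part has norm at most $2\sum_{j\ge1}4^{-j}<1$. □

**Proposition 3.2 (Transitivity Gives Convexity).** *Let $\mathcal K\subset\mathbb S_n^g$ be a compact set of $k$-transitive tuples. There is $t_0>0$ such that $\mathcal HP(tX)[H]\succ0$ for all $X\in\mathcal K$, $0<t<t_0$ and $H\ne0$.*

*Proof.* Normalize $\|H\|=\|v\|=1$, let $0<t\le1$, and put
$$z_{j\gamma}=t^{|\gamma|}H_j\gamma(X)v,\qquad\mathcal E=\sum_j\sum_{|\gamma|\le k}\|z_{j\gamma}\|^2 .$$
At $t=1$ we have $\mathcal E>0$, since otherwise every $H_j$ would vanish on $V_k(X,v)=\mathbb F^n$. By compactness there is $\mu>0$ with $\mathcal E\ge\mu t^{2k}$ for all $X\in\mathcal K$ and all $H,v,t$.

For $k<|\gamma|\le d-2$ it follows that $\|z_{j\gamma}\|=O(t^{k+1})=O(t\,\mathcal E^{1/2})$. For $|\gamma|\le k$ we have $\|z_{j\gamma}\|\le\mathcal E^{1/2}$. The implied constants depend only on $P$ and $\mathcal K$.

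Now evaluate (2.1) at $tX$. The terms with $\beta$ empty and $|\alpha|,|\gamma|\le k$ add up to
$$\sum G_{x_i\alpha,\,x_j\gamma}\,z_{i\alpha}^*z_{j\gamma}\ \ge\ \kappa\,\mathcal E,$$
where $\kappa>0$ is the least eigenvalue of $G$. Every other term contains either a factor $t^{|\beta|}\le t$ or a vector $z$ with a word longer than $k$, so it is $O(t\mathcal E)$. The total is at least $(\kappa-O(t))\mathcal E$, which is positive for small $t$. □

# Part II. The Thresholds and Their Proofs

## 4. Main Theorems

**Theorem 4.1 (Convexity versus Transitivity).**

**Assumptions:** *$g\ge2$, $d\ge3$, and $X\in\mathbb S_n^g$ is irreducible.*

**Conclusion:** *$X$ is an interior point of $\mathcal C_n(p)$ for some symmetric $p$ of degree $d$ if and only if $X$ is $k$-transitive.*

**Theorem 4.2 (The Admissible Sizes).**

**Assumptions:** *$g\ge2$ and $d\ge3$, with $N,\nu,\nu'$ as in Section 1.4.*

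**Conclusion:**

a. *For $\mathbb F=\mathbb C$, the size $n$ is admissible if and only if $n\le\nu'$.*

b. *For $\mathbb F=\mathbb R$, every $n\le\nu$ is admissible, and every admissible $n$ satisfies $n\le\nu+3\log_2N$.*

c. *For $\mathbb F=\mathbb R$ and $g=2$, the size $n$ is admissible if and only if $n\le2^{\lfloor d/2\rfloor-1}$.*

d. *Over either field, $\mathcal C_n(P)$ has nonempty interior for every admissible $n$. For $n\le\nu'$ it has Lebesgue density one at the origin.*

The proofs are completed in Section 9.

## 5. Convexity Forces Transitivity

**Proposition 5.1.** *Let $p$ be symmetric of degree $d\ge3$, and let $X$ be an interior point of $\mathcal C_n(p)$. Then $V_{k+1}(X,v)=V_k(X,v)$ for every $v$.*

*Proof.* Suppose this fails for some $v$. Then $0\ne V_0\subsetneq\dots\subsetneq V_{k+1}$. Choose unit vectors $e_j\in V_j\ominus V_{j-1}$ for $0\le j\le k+1$. Keeping these subspaces fixed, form the real vector space
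$$\Lambda=\{Y\in\mathbb S_n^g:\ Y_iV_j\subseteq V_{j+1}\text{ for all }i\text{ and }0\le j<k\}.$$
It contains $X$.

*Step 1: an identity on $\Lambda$.* Let $H$ have one entry equal to $e_{k+1}e_{k+1}^*$ and the others zero. For $Y\in\Lambda$ and $|\gamma|\le k$ we have $\gamma(Y)e_0\in V_k$, so $H_j\gamma(Y)e_0=0$. Every term of (2.1) has $|\alpha|\le k$ or $|\gamma|\le k$, because $d-2\le2k+1$. Therefore the real quadratic form
$$K\mapsto e_0^*\,\mathcal Hp(Y)[K]\,e_0$$
vanishes at $H$. For $Y$ near $X$ this form is nonnegative, so $H$ lies in its kernel:
$$\frac{\partial^2}{\partial s\,\partial t}\,e_0^*\,p(Y+sH+tK)\,e_0\Big|_{s=t=0}=0\qquad\text{for all }K\in\mathbb S_n^g.\tag{5.1}$$
The left side is a polynomial in $Y$. Hence (5.1) holds for every $Y\in\Lambda$.

*Step 2: isolating one coefficient.* Put $r=d-k-3$, so that $0\le r\le k$. Consider the cycle through the vertices $0,1,\dots,k+1$; when $k=0$ it consists of two parallel edges. Attach one loop at each of $1,\dots,r$ and one at $k+1$. This graph has $d$ edges. Number them in the order of the walk $0\to1\to\dots\to k+1\to0$ which takes each loop on arrival. Edge $d-1$ is the loop at $k+1$, and edge $d$ closes the cycle.

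For $l<d$ let $E_l=e_ae_b^*+e_be_a^*$ if edge $l$ joins distinct vertices $a,b$, and let $E_l=e_ae_a^*$ if it is a loop at $a$. For $\zeta\in\mathbb F$ let
$$E_d=\zeta e_{k+1}e_0^*+\bar\zeta e_0e_{k+1}^* .$$
Given a word $w=x_{i_1}\cdots x_{i_d}$ and real $t_1,\dots,t_d$, define the tuple $Z$ by $Z_i=\sum_{l:\,i_l=i}t_lE_l$.

The part of $Z$ with $l\le d-2$ lies in $\Lambda$, and the part with $l=d-1$ is $t_{d-1}H$ for an $H$ as in Step 1. By (5.1), the coefficient of $t_1\cdots t_d$ in $e_0^*p(Z)e_0$ is zero. That coefficient is
$$\sum_{\pi}p_{x_{i_{\pi(1)}}\cdots x_{i_{\pi(d)}}}\;e_0^*E_{\pi(1)}\cdots E_{\pi(d)}e_0 ,$$
summed over permutations $\pi$. A permutation contributes only if it describes a closed walk from $0$ using each edge once. Such a walk goes once around the cycle, so it is the walk above or its reverse. Thus
$$0=\zeta p_w+\bar\zeta p_{w^*}=2\operatorname{Re}(\zeta p_w).$$
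Taking $\zeta=\overline{p_w}$ gives $p_w=0$ for every word of length $d$, a contradiction. □

**Remark 5.2.** Apply the proposition with $X_1$ a small multiple of the adjacency matrix of a path, the other $X_i$ zero, and $v$ an end vertex. It shows that $0$ is not an interior point of $\mathcal C_n(p)$ once $n>\lfloor d/2\rfloor$. At those sizes, "density one" in Theorem 4.2(d) cannot be improved to "a neighborhood".

## 6. Transitivity of Generic Tuples

We use the following observation twice. Suppose a linear subspace of $\mathbb S_n^g$ varies smoothly over a manifold whose dimension is less than the codimension of the subspace. Then the union of these subspaces has measure zero. Write $\delta=\dim_{\mathbb R}\mathbb F$.

**Lemma 6.1.** *For every $n$, almost every $X\in\mathbb S_n^g$ is irreducible.*

*Proof.* The subspaces of dimension $m$, where $0<m<n$, form a manifold of dimension $\delta m(n-m)$. The tuples leaving one of them invariant form a subspace of codimension $g\delta m(n-m)$. □

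**Lemma 6.2.** *Let $k\ge1$ and $n\le\nu$. Almost every $X\in\mathbb S_n^g$ has the following property. If $v\ne0$ and $V_k(X,v)\ne\mathbb F^n$, then for some $i$ with $1\le i\le k-1$,*
$$\dim V_i=N_i-1\qquad\text{and}\qquad n\ge2+(g^{k-i}-1)(N_i-1).\tag{6.1}$$

*Proof.* We may take $X$ irreducible. For such a $v$ put $s_j=\dim V_j$ for $-1\le j\le k$, put $s_{k+1}=n$, and let $a_j=s_j-s_{j-1}$. Then $a_0=1$, all of $a_0,\dots,a_{k+1}$ are positive, and $a_j\le ga_{j-1}$ for $1\le j\le k$.

The entries of $X$ are block tridiagonal with respect to the orthogonal decomposition given by the flag $V_0\subset\dots\subset V_k\subset\mathbb F^n$. For a fixed flag this condition has codimension $\delta g\sum_{j\ge i+2}a_ia_j$. The flags with these dimensions form a manifold of dimension $\delta\sum_{i<j}a_ia_j$. There are finitely many possible lists $(a_j)$. So, outside a null set of tuples, every list that occurs satisfies
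$$e:=g\sum_{j\ge i+2}a_ia_j-\sum_{i<j}a_ia_j\le0 .$$

Set $R_j=gs_{j-1}+1-s_j$ for $0\le j\le k$. Since $R_j-R_{j-1}=ga_{j-1}-a_j$, we have
$$0=R_0\le R_1\le\dots\le R_k,\qquad e=\sum_{j=0}^k(R_j-1)\,a_{j+1}.\tag{6.2}$$

*Suppose $R_{k-1}=0$.* Then $s_{k-1}=N_{k-1}$ and $R_k=N-s_k\ge1$. Hence
$$e\ge-(s_k-1)+(N-s_k-1)\ge N-2n+2>0,$$
which is excluded.

*Suppose $R_{k-1}\ge2$.* The terms of (6.2) with $j\le k-2$ add up to at least $-(s_{k-1}-1)$. The last two add up to at least $a_k+R_k-1=(g-1)s_{k-1}$. Again $e>0$.

*Therefore $R_{k-1}=1$.* Let $i$ be the first index with $R_i=1$, so $1\le i\le k-1$. Then $s_i=N_i-1$, and $s_j=gs_{j-1}$ for $i<j<k$. Thus $R_k-1=g^{k-i}s_i-s_k\ge0$, and
$$0\ge e\ge-(s_i-1)+g^{k-i}s_i-(n-1).$$
This is (6.1). □

**Proposition 6.3.** *If $n\le\nu'$, then almost every $X\in\mathbb S_n^g$ is $k$-transitive.*

*Proof.* For $k=0$ we have $n=1$. For $k=1$ there is no index $i$ in Lemma 6.2. Let $k\ge2$. For $1\le i\le k-1$,
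$$(g^{k-i}-1)(N_i-1)=\frac{g}{g-1}\big(g^k+1-g^i-g^{k-i}\big)\ge g^k-g .$$
So it suffices to check that $\nu'\le g^k-g+1$. For $g=2$ both sides equal $2^k-1$. For $g\ge3$,
$$2(g^k-g+1)-(N+1)=(g-2)N_{k-1}-2g+2\ge g^2-3g\ge0 .\qquad\square$$

## 7. Obstructions to Transitivity

A tuple is $k$-transitive exactly when the bilinear map
$$\mathbb F^n\times\mathbb F^n\to\mathbb F^N,\qquad(u,v)\mapsto\big(u^Tw(X)v\big)_{|w|\le k}\tag{7.1}$$
is **nonsingular**, meaning that it vanishes only if $u=0$ or $v=0$.

### 7.1. Complex Matrices

The first bound is the standard one for transitive spaces [Azo86].

**Lemma 7.1.** *A $k$-transitive tuple over $\mathbb C$ has $n\le\nu$.*

*Proof.* Any $2n-2$ hyperplane sections of the Segre variety $\mathbb P^{n-1}\times\mathbb P^{n-1}$ have a common point. So (7.1) forces $N\ge2n-1$. □

**Proposition 7.2.** *If $k\ge2$ and $n=2^k$, then no pair $(X,Y)$ of complex $n\times n$ matrices is $k$-transitive.*

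*Proof.* Suppose there is such a pair. Transitivity is open among all complex pairs. So we may assume that
$$\Gamma=\{[a:b:c]\in\mathbb P^2:\ \det(aI+bX+cY)=0\}$$
is a smooth curve of degree $n$. Indeed, this is a Zariski open condition. It holds for the diagonal matrix of $n$th roots of unity and the cyclic shift, whose determinant is $a^n\pm b^n\pm c^n$.

By smoothness the pencil has a one-dimensional kernel at each point of $\Gamma$. These kernels form a line bundle $L$, whose degree is classical (see [Vin89]). To compute it, note that the transposed pencil gives an exact sequence
$$0\to\mathcal O_{\mathbb P^2}(-1)^n\to\mathcal O_{\mathbb P^2}^n\to L^*\to0 .$$
So $L^*$ has Euler characteristic $n$. The genus of $\Gamma$ is $(n-1)(n-2)/2$, and Riemann–Roch gives $\deg L=-n(n-1)/2$.

Let $\mathcal P_j$ be the space of noncommutative polynomials in $x,y$ of degree at most $j$. Then $\dim\mathcal P_{k-1}=n-1$ and $\dim\mathcal P_k=2n-1$. Identify the fiber of $\mathcal O_\Gamma(-1)$ at $[a:b:c]$ with the line spanned by $\ell=a+bx+cy$. Consider
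$$0\to\mathcal P_{k-1}\otimes\mathcal O_\Gamma(-1)\otimes L\to\mathcal P_k\otimes L\to\mathcal O_\Gamma^n\to0,$$
with maps $f\otimes\ell\otimes v\mapsto f\ell\otimes v$ and $f\otimes v\mapsto f(X,Y)v$.

The composite is zero. The first map is injective on each fiber, since the free algebra has no zero divisors. The second is surjective on each fiber, by transitivity. Comparing ranks shows that the sequence is exact. Taking degrees gives
$$(2n-1)\deg L=(n-1)(\deg L-n),$$
so $\deg L=-(n-1)$. The two values of $\deg L$ disagree for $n\ge4$. □

### 7.2. Real Matrices

We quote two theorems. Let $\alpha(m)$ denote the number of ones in the binary expansion of $m$.

- [Gin63] If $q\ge n\ge2$ and there is a nonsingular bilinear map $\mathbb R^n\times\mathbb R^n\to\mathbb R^{q+1}$, then $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^q$.
- [Dav84] For $m\ge1$, the space $\mathbb{RP}^{2(m+\alpha(m)-1)}$ does not immerse in $\mathbb R^{4m-2\alpha(m)}$.

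**Proposition 7.3.** *A $k$-transitive real symmetric tuple has $n\le\nu+3\log_2N$. If $g=2$, it has $n\le2^k$.*

*Proof.* Clearly $n\le N$, and we may assume $n\ge2$. Append a zero coordinate to (7.1). By [Gin63], $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^N$.

Put $b=\lfloor\log_2n\rfloor$ and $m=\lceil n/2\rceil-b$. If $m\le0$, then $n\le2b$ and we are done. Otherwise $1\le m<2^b$, so $\alpha(m)\le b$ and $2(m+\alpha(m)-1)\le n-1$. By [Dav84], $N>4m-2\alpha(m)\ge2n-6b$. This proves the first claim.

For $g=2$ take $v$ to be an eigenvector of $X_1$. Then $V_k$ is spanned by $v$ and the $2^k-1$ vectors $w(X)v$ in which $|w|\le k$ and $w$ ends in $x_2$. □

**Remark 7.4.** Let $\mathbb F=\mathbb R$ and $d=4$. Then $X$ is $1$-transitive exactly when
$$[v]\mapsto\big(v^TX_iv/v^Tv\big)_{i=1}^g$$
is injective on $\mathbb{RP}^{n-1}$. To see this, pass between nonproportional vectors $a,b$ of equal length and the nonzero orthogonal vectors $a+b$, $a-b$. Thus the real threshold for quartics is equivalent to a version of Hopf's problem [Hop40] of embedding projective spaces by quadratic forms.

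The threshold can exceed $\nu$. Xu [Xu18, Section 4] gives, with a computer verification, six positive semidefinite $4\times4$ matrices whose quadratic forms determine a real vector up to sign. Their sum is positive definite, and after a congruence it is $I$. Any five of them then form a $1$-transitive tuple with $n=4$, whereas $\nu=3$ for $g=5$.

## 8. Two Real Variables at the Last Size

**Proposition 8.1.** *For $k\ge2$ and $n=2^k$ there is a $k$-transitive pair of real symmetric $n\times n$ matrices.*

By Proposition 7.2 such a pair must fail at some complex vectors, and we have to keep those vectors from being real. We impose a rotational symmetry, which reduces the problem to the eigenvectors of one matrix. We then make one eigenvector behave well, and pass to the others by an irreducibility argument.

### 8.1. Pairs With Rotational Symmetry

Let $\mathcal J$ consist of two symbols $o_+,o_-$ and all strings of signs $\sigma=\sigma_1\cdots\sigma_j$ with $1\le j\le k-1$. It has $n$ elements. Give $o_\pm$ depth $0$ and weight $\pm\frac12$. Give $\sigma$ depth $j$ and weight $\frac32\sigma_1+\sigma_2+\dots+\sigma_j$. Let $a\mapsto\bar a$ change all signs. With $s=t+t^{-1}$,
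$$\sum_{a\in\mathcal J}t^{\operatorname{wt}a}=(t^{1/2}+t^{-1/2})+(t^{3/2}+t^{-3/2})\sum_{j=0}^{k-2}s^j=(t^{1/2}+t^{-1/2})\,s^{k-1}.\tag{8.1}$$

Index the standard basis of $\mathbb C^n$ by $\mathcal J$, and let $C$ be the antilinear map with $Ce_a=e_{\bar a}$. Let $\mathcal A$ be the real vector space of complex matrices $A$ which raise weight by one and satisfy $CAC=A^*$. For $A\in\mathcal A$ put
$$X=A+A^*,\qquad Y=i(A-A^*).$$
These matrices are Hermitian and commute with $C$. So they restrict to real symmetric operators on the fixed space of $C$, which is a Euclidean space of dimension $n$.

Let $W$ be the complex span of the words of length at most $k$ in $X,Y$, or equivalently in $A,A^*$. Call $v$ **good** if $Wv=\mathbb C^n$. The unitary $U_\theta=\operatorname{diag}(e^{i\theta\operatorname{wt}a})$ satisfies $U_\theta AU_\theta^*=e^{i\theta}A$. Therefore it preserves goodness, and
$$U_\theta XU_\theta^*=\cos\theta\,X+\sin\theta\,Y.\tag{8.2}$$

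**Lemma 8.2 (One Good Eigenvector).** *For some $A\in\mathcal A$, the matrix $X$ has a simple eigenvalue with a good eigenvector.*

*Proof.* Let $E=e_{o_+}e_{o_-}^*$. Define $T_\pm$ by $T_\pm e_{o_\pm}=e_\pm$, $T_\pm e_{o_\mp}=0$ and $T_\pm e_\sigma=e_{\sigma\pm}$, where a string of length $k$ stands for the zero vector. For $\varepsilon>0$,
$$A_\varepsilon=E+\varepsilon(T_++T_-^*)\in\mathcal A .$$
Put $D=\operatorname{diag}(\varepsilon^{\operatorname{depth}a})$. As $\varepsilon\to0$,
$$D^{-1}A_\varepsilon D\to B_+:=E+T_+,\qquad D^{-1}A_\varepsilon^*D\to B_-:=E^*+T_- .$$

Let $M_j$ be the span of the basis vectors of depth at least $j$. The matrix $B_++B_-$ is block triangular by depth. Its eigenvalues $1$ and $-1$ are simple and the rest are zero. It has an eigenvector $v\equiv e_{o_+}+e_{o_-}\pmod{M_1}$ for the eigenvalue $1$. Since $B_\pm M_j\subseteq M_{j+1}$ for $j\ge1$,
$$B_\pm v\equiv e_{o_\pm}\pmod{M_1},\qquad B_{\sigma_j}\cdots B_{\sigma_2}B_{\sigma_1}^2v\equiv e_\sigma\pmod{M_{j+1}}.$$
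These $n$ vectors form a basis, and the words used have length at most $k$. A simple eigenvalue and its eigenvector vary continuously, so $A_\varepsilon$ has the required property for small $\varepsilon$. □

### 8.2. From One Eigenvector to All

Regard $\chi(A,\lambda)=\det(\lambda I-X)$ as a real polynomial on $\mathcal A\times\mathbb R$. By (8.2) with $\theta=\pi$, it is even in $\lambda$. We normalize its factors to be monic in $\lambda$.

**Lemma 8.3.** *Let $\psi$ be an irreducible factor of $\chi$, and let $\psi^-=\pm\psi(A,-\lambda)$. Then $\chi$ is the least common multiple of $\psi$ and $\psi^-$.*

*Proof.* Form the graph on the indices of positive weight in which two indices are adjacent when their weights differ by one. By (8.1), all the weights $\frac12,\dots,k-\frac12$ occur, so the graph is connected. Also by (8.1), the weights $c-\frac12$ and $c+\frac12$ occur equally often whenever $c\equiv k-1\pmod2$. Hence there is a matching which covers every vertex, except for those of weight $\frac12$ when $k$ is odd. Extend it to a spanning tree $\mathcal T$.

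Restrict $\chi$ to the following subspace of $\mathcal A$, with real coordinates $z_f$ and $r_a$:

- $A_{b,a}=A_{\bar a,\bar b}=z_f$ for each edge $f=\{a,b\}$ of $\mathcal T$ with $\operatorname{wt}b=\operatorname{wt}a+1$;
- $A_{a,\bar a}=r_a$ for each $a$ of weight $\frac12$;
- all other entries are zero.

On this subspace $X=\left(\begin{smallmatrix}Z&S\\S&Z\end{smallmatrix}\right)$, where $Z$ is the weighted adjacency matrix of $\mathcal T$ and $S$ is diagonal with entries $r_a$ or $0$. So $\chi$ restricts to $\varphi_+\varphi_-$, where $\varphi_\pm=\det(\lambda I-Z\mp S)$. These two polynomials are distinct. Since $\mathcal T$ is bipartite, $\varphi_-(\lambda)=\pm\varphi_+(-\lambda)$.

We claim that $\varphi_\pm$ are irreducible as polynomials in $\lambda$, the $r_a$, and $y_f=z_f^2$. Give $y_f$ the support $f$ and $r_a$ the support $\{a\}$. Since $\mathcal T$ is a tree, the monomials of $\varphi_+$ are exactly the products of variables with pairwise disjoint supports, multiplied by one factor $\lambda$ for each uncovered vertex.

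Suppose $\varphi_+=h_1h_2$. Each variable other than $\lambda$ has degree one in $\varphi_+$, so it occurs in exactly one factor. If $\eta$ occurs in $h_1$ and $\eta'$ in $h_2$, then $\partial_\eta\partial_{\eta'}\varphi_+\ne0$, so their supports are disjoint. Since $\mathcal T$ is connected, all these variables occur in the same factor. The other factor depends only on $\lambda$, and setting $y=r=0$ shows that it divides $\lambda^{n/2}$. But the matching, together with all the $r_a$ when $k$ is odd, gives a monomial without $\lambda$. So that factor is constant, and the claim follows.

The diagonal unitaries commuting with $C$ form a connected group. It acts on $\mathcal A$ by conjugation and fixes $\chi$, so it fixes each of the finitely many monic irreducible factors. It contains sign changes which negate any one $z_f$ and fix the other coordinates of our subspace. Thus $\psi$ and $\chi/\psi$ restrict to polynomials in $\lambda,r,y$.

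By the claim, the restriction of $\psi$ is divisible by one of $\varphi_\pm$, and that of $\psi^-$ by the other. The least common multiple of $\psi$ and $\psi^-$ therefore has degree at least $n$ in $\lambda$. It divides $\chi$, so it equals $\chi$. □

### 8.3. Proof of Proposition 8.1

Take $(A_0,\lambda_0)$ from Lemma 8.2. Since $\lambda_0$ is simple, there are a vector $\xi$ and words $w_1,\dots,w_n$ of length at most $k$ such that
$$\Delta(A,\lambda)=\det\big[\,w_l(A,A^*)\operatorname{adj}(\lambda I-X)\,\xi\,\big]_{l=1}^n$$
is nonzero at $(A_0,\lambda_0)$. Let $\psi$ be an irreducible factor of $\chi$ vanishing there. It does not divide the real polynomial $|\Delta|^2$, so their resultant in $\lambda$ is a nonzero polynomial on $\mathcal A$. Fix an $A$ at which the resultant does not vanish.

Each root $\lambda$ of $\psi(A,\cdot)$ is a real eigenvalue of $X$ with $\Delta(A,\lambda)\ne0$. Its eigenspace is therefore a line spanned by a good vector. By Lemma 8.3 every other eigenvalue is the negative of such a root, and $U_\pi$ interchanges the two eigenspaces. So every eigenvector of $X$ is good. By (8.2), so is every eigenvector of every $\cos\theta\,X+\sin\theta\,Y$.

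Restrict to the fixed space of $C$, identified with $\mathbb R^n$. A nonzero real vector with $\dim V_1\le2$ is an eigenvector of some $\cos\theta\,X+\sin\theta\,Y$. Our real pair thus satisfies
$$v\ne0,\quad\dim V_1(v)\le2\quad\Longrightarrow\quad V_k(v)=\mathbb R^n.\tag{8.3}$$
Failure of (8.3) is a closed condition on the pair and a unit vector $v$. By compactness of the sphere, (8.3) holds on an open set of real symmetric pairs. Choose a pair in this set which also has the property in Lemma 6.2.

Suppose $V_k(v)\ne\mathbb R^n$ for some $v\ne0$, and take $i$ as in (6.1). There are three cases.

- If $i=1$, then $\dim V_1(v)=2$, contrary to (8.3).
- If $2\le i\le k-2$, then (6.1) gives $n\ge2^{k+1}-2^{k-i+1}-2^{i+1}+4>2^k$, which is false.
- If $i=k-1$, then $\dim V_{k-1}(v)=n-2$. Choose $u\ne0$ orthogonal to $V_k(v)$. By symmetry of the matrices, $V_1(u)\perp V_{k-1}(v)$ and $V_k(u)\perp v$. So $u$ violates (8.3).

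Hence the pair is $k$-transitive. □

## 9. Proofs of the Main Theorems

*Proof of Theorem 4.1.* If $X$ is an interior point of $\mathcal C_n(p)$, then each $V_k(X,v)$ is invariant by Proposition 5.1. Since $X$ is irreducible, it is $k$-transitive.

Conversely, a $k$-transitive $X$ has a compact neighborhood of $k$-transitive tuples. By Proposition 3.2, this neighborhood lies in $\mathcal C_n(p)$ for $p(x)=P(tx)$ and small $t>0$. □

*Proof of Theorem 4.2.* By Lemma 6.1 every nonempty open set contains an irreducible tuple. So Theorem 4.1 shows that $n$ is admissible exactly when $\mathbb S_n^g$ contains a $k$-transitive tuple.

Part (a) now follows from Proposition 6.3, Lemma 7.1 and Proposition 7.2. Parts (b) and (c) follow from Propositions 6.3, 8.1 and 7.3, since $\nu=2^k$ when $g=2$.

The first claim of (d) follows from Proposition 3.2, applied to a compact neighborhood of a $k$-transitive tuple. For the second, let $n\le\nu'$. By Propositions 6.3 and 3.2, almost every $X$ in the unit ball satisfies $tX\in\mathcal C_n(P)$ for all sufficiently small $t>0$. Dominated convergence gives density one. □
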